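# Smallest unbiased estimation schemes for variance-based sensitivity indices of stochastic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Badowski gave an unbiased scheme for the main and total sensitivity indices, with respect to single parameters and pairs of parameters, of a function of conditional moments. For $N$ parameters and a function of degree $r$, it uses $4r(N+1)$ model evaluations. We determine how many evaluations are needed.

We first characterize the sets of evaluations from which a given index can be estimated without bias. The least number of evaluations is then shown to be exactly $r(N+3)$ for the single-parameter indices. It is $(\sqrt2+o(1))rN$ when the main indices of pairs are added, and $(1+1/\sqrt2+o(1))rN$ when their total indices are added too. The last two constants improve on the constant $2$ of Saltelli's design, also for deterministic models. For all main indices up to a fixed order $s$, the least number is $(1+o(1))r\sqrt{2\binom Ns}$. The lower bounds allow arbitrary functions of the evaluations and arbitrary reuse of noise variables.

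## Introduction

The output of a stochastic simulator, such as a particle number in a chemical reaction network, remains random when the parameters are fixed. One therefore studies a summary of its conditional distribution, for instance its conditional mean or variance. Variance-based sensitivity indices [16] measure how much of the variability of this summary is due to each parameter or group of parameters. They are usually computed by repeating a fixed pattern of simulations, whose size determines the cost of a Monte Carlo step.

For deterministic models with $N$ parameters, Saltelli [15] obtained the main and total indices of all single parameters from $N+2$ evaluations. With $2N+2$ evaluations he also obtained those of all pairs, and this is the smallest published count known to us for these indices. Owen [13] studied the cost of quadratic estimators built from two draws of each parameter. Block designs are cheaper if only first-order main indices are wanted [12]. Replicated designs [17] and rank statistics [8] give low-order main indices from few samples, at the price of a bias.

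For stochastic models, Badowski [1] treated every function of conditional moments which has an unbiased estimator from $r$ observations. His scheme $SQ$ is unbiased for all the above indices of such a function and uses $4r(N+1)$ evaluations. Later work has studied the allocation of the budget in nested estimators [10, 18] and the removal of bias by a random number of evaluations [4].

Here we find the smallest schemes within the framework of [1]. We show that an index can be estimated without bias exactly when the evaluations contain certain configurations. This turns the question into an extremal problem about the sets of coordinates in which vectors agree. Its solution shows that Saltelli's first design is optimal and that his second is not. With the main indices of pairs, $2N+2$ can be lowered to $(\sqrt2+o(1))N$. With their total indices as well, it can be lowered to $(1+1/\sqrt2+o(1))N$. Neither constant can be improved. The same construction gives the sharp constant for main indices of every fixed order.

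Chapter 1 recalls the definitions and the earlier schemes. Chapter 2 contains the new results, the main one being Theorem 4. The graph-theoretic tools and the two longer lower-bound proofs are in the appendices.

# Chapter 1. Literature overview

## 1.1 Functions of conditional moments and their sensitivity indices

Write $I_n=\{1,\dots,n\}$, and ${\sim}J=I_N\setminus J$ for $J\subset I_N$. A *model* consists of independent parameters $P=(P_1,\dots,P_N)$, an independent noise variable $R$, and a measurable real function $f(P,R)$. The variables may take values in any measurable spaces.

Let $Q$ be a real function on a convex set $\mathcal D$ of laws on $\mathbb R$ which contains all finitely supported laws. In [1], $Q$ is a function of finitely many moments. A *kernel* of $Q$ is a measurable $h:\mathbb R^r\to\mathbb R$ such that $Q(\nu)=\int h\,d\nu^r$ for $\nu\in\mathcal D$. The least such $r$ is the *degree* of $Q$ [9], and we take $h$ symmetric with this number of arguments. The mean has degree $1$ and the variance has degree $2$.

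Let $g(p)$ be the value of $Q$ at the law of $f(p,R)$. Define
$$
C_J=\mathbb E\big[\mathbb E(g(P)\mid P_J)^2\big],\qquad V_J=C_J-C_\emptyset,\qquad V_J^{tot}=C_{I_N}-C_{\sim J}.
$$
The numbers $V_J$ and $V_J^{tot}$ are the *main* (or closed) and *total* sensitivity indices. We write $V_k$ for $V_{\{k\}}$, and similarly for total indices.

If $Q$ has a kernel, a model is *admissible* when its conditional laws lie in $\mathcal D$ and
$$
H=h(f(P,R_1),\dots,f(P,R_r))
$$
is square-integrable, where the $R_i$ are independent copies of $R$. For every $Q$, we regard as admissible the models with finitely many conditional laws, all finitely supported. Our lower bounds use only these models.

## 1.2 Estimation schemes and their inefficiency constants

Take independent copies $P_{k,1},P_{k,2},\dots$ of each $P_k$, and $R_1,R_2,\dots$ of $R$. A *row* is a vector $x\in\mathbb N_+^N$, whose entries we call *labels*. It selects the parameter vector $P_x=(P_{k,x_k})_{k\in I_N}$.

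A *scheme* [1] is a pair $(t,A)$, where $A\subset\mathbb N_+^N\times\mathbb N_+$ is finite and $t$ is measurable. Its estimator is
$$
t\big((f(P_x,R_j))_{(x,j)\in A}\big),
$$
and it uses $|A|$ evaluations. For a list of indices, $t$ has one coordinate per index. The scheme is *unbiased* if it has the correct mean for every admissible model. Its *inefficiency constant* for an index and a model is $|A|$ times the variance of the corresponding coordinate.

The *agreement set* of two rows is $\operatorname{Ag}(x,y)=\{k:x_k=y_k\}$. Conditioning on the shared parameters gives Sobol's identity [16]
$$
\mathbb E\,g(P_x)g(P_y)=C_{\operatorname{Ag}(x,y)}. \tag{1}
$$

## 1.3 Earlier schemes and agreement sets

A set of rows *realizes* a family $\mathcal F$ of subsets of $I_N$ if every member of $\mathcal F$ is the agreement set of two of these rows, possibly equal. Let $\rho(\mathcal F)$ be the least number of rows realizing $\mathcal F$. This number is subadditive in $\mathcal F$. Denote by $\mathcal S_s$ the family of $s$-element sets, by $\mathcal S_{\le s}$ that of sets with at most $s$ elements, and by $\mathcal T_s$ that of complements of $s$-element sets.

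Saltelli's first design consists of $(1,\dots,1)$, $(2,\dots,2)$, and the $N$ rows with a single $2$ and all other labels $1$. It realizes $\mathcal S_{\le1}\cup\mathcal T_1\cup\mathcal T_2$. His second design adds the $N$ rows with the labels interchanged, and so also realizes $\mathcal S_2$. Scheme $SQ$ evaluates these $2N+2$ rows with $2r$ noise variables each. For the mean and the variance it is called $SE$ and $SVar$, respectively.

Agreement sets have also been studied in database theory [2]. Demetrovics, Füredi and Katona [6] used rows indexed by polynomials over a finite field to realize $\mathcal S_s$ with $O(N^{s/2})$ rows. For $s\le2$ the sharp constant is known [3, 6]. These works also require that no two distinct rows agree in more than $s$ coordinates, which we do not need.

# Chapter 2. Own research

## 2.1 Existence of unbiased schemes on a given set of evaluations

We consider estimands
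$$
G=\sum_{J\subset I_N}c_JC_J,\qquad\text{with } c_J\neq0\text{ for some }J\ne I_N. \tag{2}
$$
They include all main, total and interaction indices of nonempty sets. The arguments below combine Halmos's polynomial method [9] with the idea behind the independence of subgraph densities [7]. The first lemma removes the effect of shared noise variables.

**Lemma 1.** For each $i\in I_{N+1}$ fix a distribution on a finite set of *types*. For each type vector $\theta=(\theta_1,\dots,\theta_{N+1})$ fix a finitely supported law $\nu_\theta$. Let $g(\theta_1,\dots,\theta_N)$ be the value of $Q$ at the mixture of the $\nu_\theta$ over $\theta_{N+1}$.

Give independent types to the labels occurring in each coordinate of $A$, so that each $v\in A$ gets a type vector $\theta(v)$. Given the types, let $Z_v$, $v\in A$, be independent with laws $\nu_{\theta(v)}$. If $(t,A)$ is unbiased for $G$, then $\mathbb E\,t(Z)$ equals the value of $G$ for this $g$.

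*Proof.* Let $P_k=(\theta_k,U_k)$, with $U_k$ uniform on $I_L$. Let $R=(\theta_{N+1},\xi)$, where $\xi$ is an array of uniform variables on $(0,1)$ indexed by $I_L^N$. All these variables are independent. Let $f(P,R)$ be the quantile function of $\nu_\theta$ at $\xi(U_1,\dots,U_N)$. For every $L$, this model has the stated value of $G$.

As $L\to\infty$, with probability tending to one, different labels in each parameter coordinate receive different values of $U_k$. Conditionally on this event, different elements of $A$ use different uniform variables, so the evaluations have the law of $Z$. Since $t$ is bounded on the finite set of their possible values, we can pass to the limit. ∎

**Theorem 2.** Let $Q$ be nonconstant on finitely supported laws, and let $G$ be as in (2).

1. If $G$ has an unbiased scheme, then the restriction of $Q$ to finitely supported laws has a kernel.
2. Let $Q$ have degree $r$. A set $A$ carries an unbiased scheme for $G$ if and only if the following holds for every $J$ with $c_J\ne0$. There are rows $x,y$ with $\operatorname{Ag}(x,y)=J$, and distinct labels $j_1,\dots,j_{2r}$, such that
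$$
(x,j_1),\dots,(x,j_r),\ (y,j_{r+1}),\dots,(y,j_{2r})\in A. \tag{3}
$$

*Proof.* Suppose first that (3) holds. Apply $h$ to the first $r$ evaluations and to the last $r$, and multiply. Given the parameters, the two factors are independent with means $g(P_x)$ and $g(P_y)$. By (1), the product is unbiased for $C_J$. This proves sufficiency in part 2.

For the remaining claims fix $J$ with $c_J\neq0$. Give parameter $k$ the types $0,1,2$ with probabilities $1-2\varepsilon_k,\varepsilon_k,\varepsilon_k$. Let $a=(1,\dots,1)$, and let $a'$ equal $1$ on $J$ and $2$ elsewhere. Put
$$
\varepsilon^{[S]}=\prod_{k\in S}\varepsilon_k\prod_{k\notin S}\varepsilon_k^2,\qquad W(\varepsilon)=\sum_{S\subset J}c_S\,\varepsilon^{[S]}.
$$
The coefficient of $\varepsilon^{[J]}$ in $W$ is $c_J\ne0$.

If $J\ne I_N$ and $g=\mathrm{const}+\alpha\mathbb 1_a+\alpha'\mathbb 1_{a'}$, then (1) gives
$$
G=2\alpha\alpha'W(\varepsilon)+G_1(\alpha,\varepsilon)+G_2(\alpha',\varepsilon) \tag{4}
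$$
for some polynomials $G_1,G_2$. If $J=I_N$, then $a=a'$. In this case, for $g=\mathrm{const}+\alpha\mathbb 1_a$,
$$
G=\alpha^2W(\varepsilon)+G_3(\alpha,\varepsilon), \tag{5}
$$
where the polynomial $G_3$ is affine in $\alpha$.

*Part 1.* Take $J\ne I_N$ and fix $\varepsilon$ with $W(\varepsilon)\neq0$. Fix finitely supported laws $\nu_0,\nu'$ with $Q(\nu')\ne Q(\nu_0)$. Use one noise type, the law $\nu$ at $a$, either $\nu'$ or $\nu_0$ at $a'$, and $\nu_0$ elsewhere.

By (4), the difference of the two values of $G$ is a nonconstant affine function of $Q(\nu)$. By Lemma 1, it equals $\int\psi\,d\nu^{|A|}$ for a measurable $\psi$ not depending on $\nu$. Hence $Q$ has a kernel on finitely supported laws.

*Necessity in part 2.* There are finitely supported $\nu_0,\nu_1$ with $\int h\,d(\nu_1-\nu_0)^r\ne0$. Otherwise polarization would give
$$
\int h\,d\bigotimes_{i=1}^r(\delta_{z_i}-\delta_0)=0\qquad\text{for all }z\in\mathbb R^r.
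$$
This writes $h$ as a signed sum of functions obtained from it by setting at least one argument to zero. Each is integrable for $\nu\in\mathcal D$, because $(\nu+\delta_0)/2\in\mathcal D$. Thus $Q$ would be constant or have degree below $r$. Consequently
$$
\varphi(\lambda)=Q((1-\lambda)\nu_0+\lambda\nu_1)-Q(\nu_0)
$$
is a polynomial of degree exactly $r$.

Let the noise type be uniform on $I_{2r}$. Call *special* the type vectors $(a,i)$ for $i\le r$ and $(a',i)$ for $i>r$. Give the $i$th of them the law $(1-\lambda_i)\nu_0+\lambda_i\nu_1$, and give all other type vectors the law $\nu_0$. Then (4) holds with
$$
\alpha=\varphi\Big(\frac1{2r}\sum_{i\le r}\lambda_i\Big),\qquad \alpha'=\varphi\Big(\frac1{2r}\sum_{i>r}\lambda_i\Big).
$$
For $J=I_N$, (5) holds with $\alpha=\varphi(\sum_{i\le2r}\lambda_i/(2r))$. In both cases the monomial $\lambda_1\cdots\lambda_{2r}\,\varepsilon^{[J]}$ has a nonzero coefficient in $G$.

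By Lemma 1, the same polynomial is a sum over assignments of types to labels. Each term is the probability of the assignment times the conditional mean of $t(Z)$. The probability is divisible by $\prod_k\varepsilon_k^{n_k}$, where $n_k$ counts the labels of nonzero type in coordinate $k$. The conditional mean is a polynomial in $\lambda$ alone, and it involves $\lambda_i$ only if the $i$th special vector occurs in $A$.

So under some assignment all special vectors occur, with $n_k\le1$ on $J$ and $n_k\le2$ elsewhere. Each parameter coordinate then has exactly one label of type $1$, and each one outside $J$ has exactly one label of type $2$. Thus there is a unique row $x$ of type $a$ and a unique row $y$ of type $a'$, and $\operatorname{Ag}(x,y)=J$. The special vectors have distinct noise types, hence distinct noise labels. This is (3). ∎

**Theorem 3.** Let $Q$ be nonconstant of degree $r$. For a list of estimands (2), let $\mathcal F$ consist of all $J$ having a nonzero coefficient in at least one of them. The least number of evaluations of an unbiased scheme for the list is $r\rho(\mathcal F)$ if $I_N\notin\mathcal F$, and $r(\rho(\mathcal F)+1)$ if $I_N\in\mathcal F$.

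*Proof.* The polarization argument above shows that $Q$ is nonconstant on finitely supported laws. By Theorem 2, the rows evaluated at least $r$ times must realize $\mathcal F$. If $I_N\in\mathcal F$, one of them must be evaluated at least $2r$ times. Conversely, these numbers of evaluations suffice when each evaluation has its own noise label. ∎

If unbiasedness is required only for deterministic models $g=f$, the least number is $\rho(\mathcal F)$. Sufficiency is (1). For necessity, take $f=\lambda_1\mathbb 1_a+\lambda_2\mathbb 1_{a'}$ in the proof of Theorem 2, and replace the coefficient of $\lambda_1\lambda_2$ by the mixed difference over $\lambda\in\{0,1\}^2$.

## 2.2 The least numbers of evaluations

**Theorem 4.** Let $Q$ be nonconstant of degree $r$. The least number of evaluations of an unbiased scheme is

- **(a)** exactly $r(N+3)$ for all $V_k$ and $V_k^{tot}$, when $N\ge3$;
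- **(b)** $(\sqrt2+o(1))\,rN$ for the indices in (a) together with all $V_{\{k,l\}}$;
- **(c)** $(1+1/\sqrt2+o(1))\,rN$ for the indices in (b) together with all $V^{tot}_{\{k,l\}}$;
- **(d)** $(1+o(1))\,r\sqrt{2\binom Ns}$ for all $V_J$ with $1\le|J|\le s$, for each fixed $s\ge1$.

The limits are taken as $N\to\infty$, and the error terms do not depend on $Q$.

For comparison, scheme $SQ$ uses $4r(N+1)$ evaluations in (a)–(c). Replicating Saltelli's designs gives $r(N+3)$ in (a) and $r(2N+3)$ in (b) and (c). By Theorem 2, the same evaluations serve all functions of degree at most $r$ at once. In particular, $r=2$ covers the mean and the variance together, as $SVar$ does.

*Proof of (a).* By Theorem 3 we must show that $\rho(\mathcal S_{\le1}\cup\mathcal T_1)=N+2$. Saltelli's first design gives the upper bound.

Given rows realizing $\mathcal T_1$, choose for each $k$ two rows differing only in coordinate $k$, and join them by an edge named $k$. These $N$ edges form a forest, since a coordinate cannot change exactly once along a cycle. Two rows in one tree differ exactly in the coordinates on the path between them.

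Thus there are at least $N+1$ rows, and equality makes the forest a single tree. If this tree realizes $\emptyset$, it is a path. A path realizes only two singletons, which is too few for $N\ge3$. ∎

By Theorem 3, parts (b)–(d) are statements about $\rho$. We prove them in the next three sections.

## 2.3 Schemes for main indices of a fixed order

We describe a set of rows as an array, and use arbitrary symbols as labels. A label is *private* if it occurs only once in its coordinate.

**Lemma 5.**

1. The family $\mathcal S_{\le1}$ is realized by $n$ rows if $\binom n2\ge N+1$.
2. The edges of a graph on $I_N$ with degrees at most $D$, where $1\le D\le N$, are realized by $O(\sqrt{ND})$ rows.

*Proof.* Start with private labels everywhere. For part 1, assign a different pair of rows to each member of the family, and give that pair a common label in the corresponding coordinate, if there is one.

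For part 2, take the edges $\{k,l\}$ in turn. Choose an unused pair of rows whose labels at $k$ and $l$ are still private, and give them a new common label in both coordinates. At most $4D$ rows and $ND/2$ pairs are excluded at any stage. Hence $4D+\lceil\sqrt{ND}\rceil+2$ rows suffice. ∎

The next construction lets almost every pair of rows realize a different set. Like that of [6], it indexes rows by polynomials. Here the coordinates are indexed by polynomials too.

**Construction 1 (tiles).** Let $u$ be a prime, $s\ge2$, and $K,M<u$. The coordinates form *blocks* $B_1,\dots,B_K$, each a copy of the set of polynomials over $\mathbb F_u$ of degree below $2$. The rows form *groups* $\Gamma_1,\dots,\Gamma_M$, each a copy of the set of polynomials of degree below $s$.

A *tile* consists of two groups and $s$ blocks. Take fewer than $u$ tiles, no two with the same pair of groups, and number them by distinct nonzero elements $\tau\in\mathbb F_u$. Put the *tile label* $\tau$ in row $p\in\Gamma_\gamma$ and coordinate $q\in B_\beta$ whenever tile $\tau$ contains $\Gamma_\gamma$ and $B_\beta$ and
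$$
p(\beta)-q(\gamma)=\tau. \tag{6}
$$
By (6), each entry receives at most one label. The other entries are left empty for now.

**Lemma 6.**

1. Choose a tile and one coordinate in each of its blocks. There are two rows, one in each of its groups, whose tile labels coincide exactly in the chosen coordinates.
2. For $s=2$, each tile puts at most $2u$ labels in any row and in any coordinate.
3. For $s=2$, there are bijections $\pi_{\gamma\beta}:\Gamma_\gamma\to B_\beta$ such that all entries $(p,\pi_{\gamma\beta}(p))$ are empty.

*Proof.* Let tile $\tau$ have groups $\gamma,\gamma'$, and let the chosen coordinates be $q_i\in B_{\beta_i}$, $i\in I_s$. By interpolation there are $p\in\Gamma_\gamma$ and $p'\in\Gamma_{\gamma'}$ with
$$
p(\beta_i)=q_i(\gamma)+\tau,\qquad p'(\beta_i)=q_i(\gamma')+\tau,\qquad i\in I_s.
$$
Both have the label $\tau$ at each $q_i$. Conversely, a tile label which they share at a coordinate $q$ must be $\tau$, as no other tile has this pair of groups. So $q\in B_{\beta_i}$ for some $i$, and $q$ agrees with $q_i$ at $\gamma$ and $\gamma'$. Hence $q=q_i$.

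For $s=2$, equation (6) has $u$ solutions $q$ for each $p$, and $u$ solutions $p$ for each $q$. This gives part 2. For part 3, let $\pi_{\gamma\beta}(p)$ be the polynomial $z\mapsto p(z+\beta-\gamma)$. The left side of (6) is then zero. ∎

*Proof of Theorem 4(d).* Any $n$ rows realizing $\mathcal S_s$ satisfy $\binom n2\ge\binom Ns$, which is the lower bound. For $s=1$, Lemma 5 gives the upper bound.

Let $s\ge2$. Choose a prime $u$ between $N^{s/(2s+1)}$ and twice this number, and put $K=\lceil N/u^2\rceil$. Then $K\to\infty$ and $Ku^2=(1+o(1))N$, and $\binom Ks<u$ for large $N$. We may work with $Ku^2$ coordinates, since deleting coordinates only intersects the agreement sets with the remaining ones.

Let $M$ be least with $\binom M2\ge\binom Ks$. Make one tile for each set of $s$ blocks, and fill the empty entries with private labels. By Lemma 6, these
$$
Mu^s=(1+o(1))\sqrt{2\tbinom Ns}
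$$
rows realize every $s$-set whose elements lie in distinct blocks.

It remains to treat the $s$-sets with two elements in one block. There are $O(\log N)$ partitions of the coordinates into parts $Z_0,\dots,Z_{s-2}$ with the following property. For any distinct $k_1,\dots,k_s$, some partition has $k_1,k_2\in Z_0$ and $k_{i+2}\in Z_i$ for $1\le i\le s-2$. Indeed, a uniformly random partition succeeds for a given tuple with probability $(s-1)^{-s}$, and a union bound applies.

For each partition, use Lemma 5 to realize the same-block pairs in $Z_0$ with $O(u\sqrt N)$ rows, and the singletons in each other part with $O(\sqrt N)$ rows. Take all concatenations of one row from each part. Over all partitions, these realize the remaining $s$-sets with
$$
O(uN^{(s-1)/2}\log N)=o(N^{s/2})
$$
rows. By induction, the smaller sets need only $O(N^{(s-1)/2})$ further rows. ∎

## 2.4 Schemes for total indices together with indices of pairs

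Take $s=2$, a prime $u\in[N^{2/5},2N^{2/5}]$, $b=\lceil N/(2u^2)\rceil$ and $K=2b$. Then $b\to\infty$, and $b^2<u$ for large $N$. As before, we may work with $2bu^2=N+O(N^{4/5})$ coordinates. Split them into two *halves*, each made of $b$ blocks. The symbols $0,\ast,\ast_\beta$ below differ from one another and from all tile labels.

**Construction 2.** Put $w=\lceil(\sqrt2-1)b\rceil$, so that $w<b/2$ for large $N$. Order the blocks of each half cyclically, and write $\beta+j$ for the block $j$ places after $\beta$. Call the pairs of blocks $\{\beta,\beta+j\}$ with $j\in I_w$ *near*.

1. For each block $\beta$, take a *base* row with label $\ast_\beta$ on the half containing $B_\beta$ and label $0$ on the other half. For each $k\in B_\beta$, take a *leaf* row obtained from this base by changing entry $k$ to $0$.
2. Take $2w$ groups, one for each half and each shift $j\in I_w$. The number of pairs of blocks which lie in one half and are not near is $b(b-1)-2bw\le w^2$. Make each such pair into a tile, using its own pair of groups, one from each half. Apply Construction 1.
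3. Let $p\in\Gamma_\gamma$, where the group $\gamma$ has half $Z$ and shift $j$. For each block $\beta$ of $Z$, put $\ast_\beta$ in entry $(p,\pi_{\gamma,\beta+j}(p))$. Fill the remaining entries of $p$ with $0$ on $Z$ and with private labels on the other half.

**Construction 3.** Put $M=\lceil\sqrt2\,b\rceil$, and let $B_1,\dots,B_b$ form the first half.

1. Take a base row with label $\ast$ everywhere. For each coordinate $k$, take the leaf obtained by changing entry $k$ to $0$.
2. Take $M$ groups. Make each pair of blocks of the second half into a tile, using its own pair of groups, not both among the first $b$. This is possible because $\binom M2\ge2\binom b2$. Apply Construction 1.
3. For $\gamma\le b$ and $p\in\Gamma_\gamma$, put $\ast$ in entry $(p,\pi_{\gamma\gamma}(p))$ and $0$ in the remaining empty entries of $p$. Fill the empty entries of the other groups with private labels.

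**Lemma 7.** We have
$$
\rho(\mathcal S_{\le2}\cup\mathcal T_1)\le\sqrt2\,N+O(N^{9/10}),
$$
$$
\rho(\mathcal S_{\le2}\cup\mathcal T_1\cup\mathcal T_2)\le(1+1/\sqrt2)N+O(N^{9/10}).
$$

*Proof.* Construction 2 has $2b+2bu^2+2wu^2=\sqrt2N+O(N^{4/5})$ rows. The bases and their leaves realize $\mathcal T_1$. Consider a pair $\{k,l\}$ lying in two different blocks.

- If $k$ and $l$ are in different halves, their leaves agree exactly in $\{k,l\}$.
- If the blocks are in one half and are not near, Lemma 6 applies. Rows in groups belonging to different halves share only tile labels, so the pair is realized.
- If the blocks are near, write $k\in B_\beta$ and $l=\pi_{\gamma,\beta+j}(p)$, where $\gamma$ is the group with this half and shift $j$. Then $p$ and the leaf of $k$ agree exactly in $\{k,l\}$, provided that entry $(p,k)$ is $0$.

We count the failures in the last case. For fixed $k$, at most $2u^2+w$ group rows have a tile label or a label $\ast_{\beta'}$ at $k$. For fixed $l$, at most one row of each group is involved. These rows together hold at most $4u^2$ tile labels, and each has one label $\ast_{\beta'}$ in the relevant block.

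Including the pairs within a block, the unrealized pairs therefore form a graph with degrees $O(u^2)$. By Lemma 5, they and $\mathcal S_{\le1}$ need $O(u\sqrt N)=O(N^{9/10})$ further rows.

Construction 3 has $1+2bu^2+Mu^2=(1+1/\sqrt2)N+O(N^{4/5})$ rows. The base and the leaves realize $\mathcal T_1\cup\mathcal T_2$. Rows in the two groups of a tile share only tile labels, so Lemma 6 gives all pairs in different blocks of the second half.

Every $l$ in the first half equals $\pi_{\gamma\gamma}(p)$ for one row $p$. For $k\ne l$, this row and the leaf of $k$ agree exactly in $\{k,l\}$, unless entry $(p,k)$ holds a tile label. The unrealized pairs again form a graph with degrees $O(u^2)$, and Lemma 5 completes the proof. ∎

## 2.5 Lower bounds

The following lemmas are proved in Appendices B and C.

**Lemma 8.** $\rho(\mathcal S_2\cup\mathcal T_1)\ge(\sqrt2-o(1))N$.

**Lemma 9.** $\rho(\mathcal S_2\cup\mathcal T_2)\ge(1+1/\sqrt2-o(1))N$.

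Together with Lemma 7 and Theorem 3, they prove Theorem 4(b) and (c).

## 2.6 Inefficiency constants of the new schemes

**Theorem 10.** Let $\kappa$ equal $1$, $\sqrt2$ or $1+1/\sqrt2$ for the list (a), (b) or (c) of Theorem 4, respectively. There is an unbiased scheme for that list whose inefficiency constant, for every index and every model with $\mathbb EH^4<\infty$, is at most
$$
(\kappa+o(1))\,rN\,\mathbb EH^4.
$$
The error term depends only on $N$.

*Proof.* Take a smallest scheme and estimate each required $C_J$ by one product as in (3). By the Cauchy–Schwarz inequality, such a product has variance at most $\mathbb EH^4$. Replace the estimators of $C_\emptyset$ and $C_{I_N}$ by averages of $j=\lceil\sqrt N\rceil$ independent products using new labels. This adds $4rj$ evaluations, and the estimator of each index has variance at most $(1+1/j)\mathbb EH^4$. ∎

To compare with [1], let $Q$ be the mean and consider outputs in $[-1,1]$, so that $\mathbb EH^4\le1$. Schemes $SE$ and $SVar$ estimate $V_k^{tot}$ by averaging terms
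$$
\tfrac12\big(f(P_x,R_i)-f(P_y,R_i)\big)\big(f(P_x,R_j)-f(P_y,R_j)\big),\qquad i\ne j,
$$
where $x$ and $y$ differ only at $k$. They use two draws of each parameter, with two noise variables in $SE$ and four in $SVar$.

Let $P_k$ and $R$ be uniform on $\{-1,1\}$. The $SE$ estimator has variance $2$ for $f=P_kR$, and the $SVar$ estimator has variance $1$ for $f=P_k$. So both schemes have a worst-case inefficiency constant of at least $8(N+1)$. Theorem 10 gives $(1+o(1))N$ for list (a), and eventually less than $1.71N$ for list (c).

This compares worst cases only. The schemes of [1] can have smaller inefficiency constants on models where common noise cancels.

## Conclusions

We characterized the sets of evaluations which admit unbiased estimation of variance-based sensitivity indices, and showed that a kernel is necessary on finitely supported laws. For the main and total indices of single parameters and pairs, the count $4r(N+1)$ of [1] falls to $(1+1/\sqrt2+o(1))rN$, which is optimal. Without the total indices of pairs the optimal constant is $\sqrt2$. For single parameters alone the exact minimum is $r(N+3)$.

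Parts (b)–(d) of Theorem 4 are asymptotic, and our constructions give a saving only for large $N$. Finding the exact minima for moderate $N$ would be of practical interest. The lower bounds concern schemes as defined in [1], which use a fixed set of evaluations and see only their values. They do not cover biased estimators or randomly chosen sets of evaluations.

# Appendix A. Graph-theoretic background

Write $e(\mathcal G)$ for the number of edges of a graph $\mathcal G$. We use two published results.

- **Mantel's theorem [11].** A triangle-free graph on $n$ vertices has at most $n^2/4$ edges.
- **The triangle removal lemma [14].** For every $\epsilon>0$ there is $\delta>0$ such that any graph on $n$ vertices with at most $\delta n^3$ triangles can be made triangle-free by deleting at most $\epsilon n^2$ edges.

**Lemma 11.** Let some vertices of a graph on $n$ vertices be marked, and suppose that $O(n^2)$ triangles contain a marked vertex. Then all these triangles can be destroyed by deleting $o(n^2)$ edges.

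*Proof.* Form a tripartite graph from one copy of the marked vertices and two copies of all vertices, joining copies of adjacent vertices in different parts. It has $O(n^2)$ triangles. Apply the removal lemma to it, and delete the corresponding edges of the original graph. ∎

**Lemma 12.** Suppose that a graph has $L$ marked and $F$ unmarked vertices, and that no triangle contains a marked vertex. Then it has at most $\frac14\big((L+F)^2+(F-L)_+^2\big)$ edges.

*Proof.* If a marked vertex is adjacent to an unmarked one, they have no common neighbour. Deleting both removes at most $L+F-1$ edges and preserves $F-L$, so induction applies. Otherwise, Mantel's theorem bounds the number of edges by $L^2/4+F^2/2$. This is at most the stated bound, both for $F\ge L$ and for $F<L$. ∎

An *oriented graph* has no loops and at most one arc between any two vertices. Its *competition graph* [5] joins two vertices when they have a common out-neighbour.

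**Lemma 13.** If $\mathcal H$ is an oriented graph on $N$ vertices and $\mathcal C$ is its competition graph, then $e(\mathcal H)-e(\mathcal C)\le(N+1)^2/4$.

*Proof.* Consider the pairs which are adjacent in $\mathcal H$ but not in $\mathcal C$. If they form no triangle, apply Mantel's theorem.

Otherwise take such a triangle. Its vertices have pairwise disjoint out-neighbourhoods. Hence it is a directed cycle, and at most $N$ arcs start in it. An arc $z\to y$ entering the triangle gives the edge $zx$ of $\mathcal C$, where $x$ precedes $y$ on the cycle. Different arcs give different edges.

Deleting the three vertices therefore lowers $e(\mathcal H)-e(\mathcal C)$ by at most $N$. By induction, this difference is at most $(N-2)^2/4+N\le(N+1)^2/4$. ∎

# Appendix B. Proof of Lemma 8

Let $n\le\sqrt2N$ rows realize $\mathcal S_2\cup\mathcal T_1$. Form the forest from the proof of Theorem 4(a). It has $m=n-N$ trees, counting isolated rows. Let $c$ of them have at least one edge, and write $E(T)\subset I_N$ for the edges of a tree $T$.

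A coordinate $k\in E(T)$ has one label on each side of the edge $k$, and is constant on every other tree. So for distinct trees $T,T'$ and rows $x\in T$, $y\in T'$, there is a disjoint decomposition
$$
\operatorname{Ag}(x,y)=\Omega\cup I(x)\cup I'(y). \tag{7}
$$
Here $I(x)\subset E(T)$ does not depend on $y$, and $I'(y)\subset E(T')$ does not depend on $x$. The set $\Omega=\Omega(T,T')$ lies outside $E(T)\cup E(T')$ and depends on neither row.

**Counting the sets $I(x)$.** Root each tree at a vertex of degree at most one. Call $k\in E(T)$ *negative* for $T'$ if the label of $T'$ at $k$ is that of the root of $T$. Call it *positive* if this label is that of the other side of the edge $k$. Then $I(x)$ consists of the positive edges on the path from the root to $x$ and the negative edges off this path.

The *slots* of a tree are its edges, or its single vertex if it has no edges. Leave unmarked the vertex slots, the edge at each root, and one further edge of each tree that has one. Mark all other slots. Let $\Sigma(T,T')$ consist of the unmarked slots of $T$ and its edges which are positive for $T'$, and put $\sigma=|\Sigma(T,T')|$.

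*(i) At most $\sigma+3$ different sets $I(x)$ have size at most two.*

Represent each such set by a vertex of least depth. This vertex is the root or the lower end of a positive or negative edge. At most $\sigma$ representatives are lower ends of positive edges. Among the rest, let $x_0$ have least depth. For each of the others, the negative edge just above it is off the path to $x_0$, and so belongs to $I(x_0)$. Thus there are at most two others.

*(ii) If $a$ different singletons occur among the $I(x)$, then $\max(a,1)\le\sigma$.*

For $a\le2$, the unmarked slots suffice. Let $a\ge3$, and for each of these singletons $\{k\}$ put $S_k=\{x\in T:k\in I(x)\}$. No $S_k$ contains another, and no two of them cover $T$. For two negative edges the complements of the $S_k$ are nested or disjoint. Hence at most one of the $a$ edges is negative.

The root edge is not a positive one among them. Otherwise its set $S_k$ would miss only the root, giving $a\le2$. So at most $\sigma-1$ of them are positive, which proves (ii).

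**An auxiliary graph.** Let $\mathcal G$ have all slots as vertices. For each pair of distinct trees with $|\Omega|\le2$, join every slot of $\Sigma(T,T')$ to every slot of $\Sigma(T',T)$. This gives $\sigma\sigma'$ edges, where primes refer to $T'$.

Suppose that a triangle contains a marked slot $k$. Its other vertices lie in two further trees $T',T''$, for both of which $k$ is positive. Hence $k\in\Omega(T',T'')$, a set of size at most two. There are therefore at most $2e(\mathcal G)$ such triangles.

The graph has $N+m-c$ vertices, of which at most $m+c$ are unmarked. Lemmas 11 and 12 give
$$
e(\mathcal G)\le\tfrac14\big((N+m-c)^2+(m+3c-N)_+^2\big)+o(N^2). \tag{8}
$$

**Counting the realized pairs.** Call a tree *large* if it has more than $\sqrt N$ edges, and *small* otherwise. There are at most $\sqrt N$ large trees. Set aside the $O(N^{3/2})$ pairs contained in $E(T)$ for a small tree $T$.

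Also set aside the pairs realized by two rows of one tree. Such a tree contains a path with $N-2$ edges. For large $N$ it is therefore unique, and it has at most four vertices of degree one. Each of its vertices has at most four vertices at any given distance, so this removes $O(N)$ pairs.

By (7), (i) and (ii), the number of remaining pairs realized between $T$ and $T'$ is bounded as follows.

- If both trees are large, it is at most $(\sigma+3)(\sigma'+3)$.
- If only $T$ is large, it is at most $(\sigma+3)\sigma'$. Indeed, $I(x)$ determines the size of $I'(y)$, and this size is $0$ or $1$.
- If both trees are small, it is at most $1$, $a+a'$ or $aa'$, according as $|\Omega|=2$, $1$ or $0$. This is at most $\sigma\sigma'+1$, and at most $\sigma\sigma'$ if either tree has no edges.

In the first two cases the excess over $\sigma\sigma'$ sums to $O(N^{3/2})$. Hence
$$
\binom N2\le e(\mathcal G)+\binom c2+O(N^{3/2}).
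$$
Put $\xi=m/N\le\sqrt2-1$ and $\eta=c/N\in[0,\xi]$. By (8),
$$
\tfrac12-o(1)\le\tfrac14\big((1+\xi-\eta)^2+(\xi+3\eta-1)_+^2\big)+\tfrac12\eta^2.
$$
The right side is convex in $\eta$. At $\eta=\xi$ it is at most
$$
\tfrac14\big(1+(4\sqrt2-5)^2\big)+\tfrac12(\sqrt2-1)^2<0.45.
$$
So for large $N$ the inequality must hold at $\eta=0$. This gives $n/N=1+\xi\ge\sqrt2-o(1)$. ∎

# Appendix C. Proof of Lemma 9

Let $n\le1.75N$ rows realize $\mathcal S_2\cup\mathcal T_2$. Fix a small $\epsilon>0$ and let $N$ be large. We first show that almost $N$ of the rows are single-coordinate changes of one vector.

**Finding this vector.** For any $v\in\mathbb N_+^N$, let $D(v)$ be the set of $k$ such that some row differs from $v$ exactly at $k$. Choose one such row for each $k\in D(v)$. Call $v$ *big* if $|D(v)|\ge\epsilon N$.

Distinct vectors $v,v'$ share at most two chosen rows. Indeed, if they share a row, then they differ in at most two coordinates, and the row differs from $v$ in one of these. Thus any $j$ big vectors satisfy $\sum|D(v)|\le n+j^2$. It follows that there are fewer than $\lceil2/\epsilon\rceil$ big vectors, and that
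$$
\sum_{v\text{ big}}|D(v)|\le1.8N. \tag{9}
$$

For each pair $\{k,l\}$, choose two rows differing exactly there, and join them by an edge with *support* $\{k,l\}$. The two *corners* of this edge are the vectors obtained from one end by copying one of these two entries from the other end. If $v$ is a corner, then $\{k,l\}\subset D(v)$. Let $\mathcal G'$ consist of the edges with no big corner.

Let $y$ be a common neighbour in $\mathcal G'$ of distinct rows $x,x'$. These two rows differ on a set $\Delta$ with $|\Delta|\le4$. The support of $xy$ determines $y$, so at most six such $y$ have this support inside $\Delta$.

For any other $y$, the supports of $xy$ and $x'y$ are $\{k,l\}$ and $\{k',l\}$, with $l\notin\Delta$ and $k\ne k'$. Then $\Delta=\{k,k'\}$. The vector $v$ obtained from $x$ by replacing $x_k$ with $x'_k$ is a corner of $xy$, and $l\in D(v)$. There are two choices of $k$, and for each there are fewer than $\epsilon N$ choices of $l$.

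Thus any two rows have at most $6+2\epsilon N$ common neighbours, and
$$
\sum_y\binom{\deg_{\mathcal G'}y}{2}\le\binom n2(6+2\epsilon N).
$$
By convexity, $e(\mathcal G')=O(\sqrt\epsilon\,N^2)$. So all but $O(\sqrt\epsilon\,N^2)$ pairs of coordinates lie inside $D(v)$ for some big $v$.

By (9), at least $0.1N$ coordinates belong to at most one of these sets. Each such coordinate lies in at least $N-1-\max_v|D(v)|$ of the exceptional pairs. Hence some $v$ satisfies
$$
|D(v)|\ge(1-O(\sqrt\epsilon))N. \tag{10}
$$

**Counting the remaining rows.** Fix this $v$, and call its chosen rows $x^k$, $k\in D(v)$, *leaves*. Let $m=n-|D(v)|$ be the number of other rows. Two distinct leaves agree in $N-2$ coordinates, so they realize no member of $\mathcal S_2$.

For another row $z$, the sets $\operatorname{Ag}(x^k,z)$ and $\operatorname{Ag}(v,z)$ can differ only at $k$. If $|\operatorname{Ag}(v,z)|\ne1$, then $z$ realizes at most three pairs with the leaves. If $\operatorname{Ag}(v,z)=\{l(z)\}$, it realizes with them exactly the pairs $\{l(z),k\}$ for which $z_k=x^k_k$. In the latter case join $z$ to these leaves $x^k$. Also join two rows which are not leaves whenever they agree in exactly two coordinates.

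A triangle $z,z',x^k$ in this graph has $k\in\operatorname{Ag}(z,z')$. So only $O(N^2)$ triangles contain a leaf, and by Lemma 11 we can destroy them by deleting $o(N^2)$ edges.

For each pair $\{l(z),k\}$ still represented by an edge $zx^k$, choose one such edge and draw the arc $l(z)\to k$. This defines an oriented graph $\mathcal H$ on $I_N$. Let $\mathcal C$ be its competition graph.

An edge $ll'$ of $\mathcal C$ comes from rows $z,z'$ with $l(z)=l$ and $l(z')=l'$ which are joined to a common leaf. These rows are therefore not joined to each other, and different edges of $\mathcal C$ give different pairs of rows. Counting the realized pairs and applying Lemma 13, we obtain
$$
\binom N2\le e(\mathcal H)+\binom m2-e(\mathcal C)+o(N^2)\le\frac{N^2}4+\frac{m^2}2+o(N^2).
$$
Hence $m\ge N/\sqrt2-o(N)$. Adding (10) and letting $\epsilon\to0$ proves the lemma. ∎
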